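# SPARSE SPECTRAL FACTORIZATION WITH A MISSING LAG: RECONSTRUCTING GENERIC REAL SIGNALS IN TIME POLYNOMIAL IN $K$ AND $\log N$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lu and Vetterli proved that almost every real $K$-sparse signal on a given support is determined by its autocorrelation, provided that a certain Fourier frame allows phase retrieval. We replace this hypothesis by a weaker, explicit one: the nonnegative differences of the support do not form an arithmetic progression. For every such support, of diameter $N$, and all but a fraction $\delta$ of the amplitudes in $[-1,1]^K$, a randomized algorithm reconstructs the signal up to sign, shift and reversal. Its running time, and the number of accurate data bits it needs, are polynomial in $K$, $\log N$, $\log(1/\delta)$ and the number of output bits. The support is unknown and its differences may collide. Under a separation assumption, the result extends to spikes off the grid.

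*Index Terms*— Sparse spectral factorization, phase retrieval, collisions, lattice reduction, monodromy

## 1. INTRODUCTION

Measuring the Fourier magnitude of a finite real sequence $x$ amounts to measuring its autocorrelation

$$a_d=\sum_s x_s\,x_{s-d}. \tag{1}$$

With $X(z)=\sum_s x_sz^s$, the data form the Laurent polynomial $A(z)=X(z)X(1/z)$. If $X$ has degree $N$ and $x_0\ne0$, the zeros of $A$ fall into $N$ pairs $\{u,1/u\}$. To recover $x$ one must decide which member of each pair belongs to $X$.

Suppose that $x$ has only $K$ nonzero entries. Then both $x$ and $a$ are described by $O(K^2)$ numbers with indices of $O(\log N)$ bits, and merely listing the zeros of $A$ may take exponential time. We ask whether $x$ can be recovered in time polynomial in the length of this short description.

Lu and Vetterli [1] proved generic unicity under a phase retrieval condition on a frame built from the support of $a$. They left the convergence of their algorithm open. Jaganathan, Oymak and Hassibi [2] obtained generic unicity for all supports other than arithmetic progressions. The guarantee for their algorithm concerns random supports of size $O(N^{1/2-\epsilon})$.

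A second line of work [3, 4, 5] assumes that there are no *collisions*, meaning that no two pairs of support points have the same nonzero difference. Baechler et al. [5] point out that their algebraic recovery of the amplitudes does not extend to collisions. Exact integer data can be handled by factoring $A$ in time polynomial in $N$ [6], but that method does not apply to real amplitudes known approximately. We know of no earlier algorithm for real amplitudes, inexact data and arbitrary collisions whose cost is polynomial in $K$ and $\log N$.

This paper makes two contributions.

1. *Unicity.* If the support is not an arithmetic progression and its differences have greatest common divisor one, then for almost all real amplitudes every inequivalent spectral factor has $N+1$ nonzero entries (Proposition 1). The theorem of [2] excludes competitors with at most $K$.

2. *Reconstruction algorithm.* Our main result, Theorem 1, applies to every support whose nonnegative differences do not form an arithmetic progression. This includes all supports with $K\ge2$ covered by [1, Theorem 1]. Outside a fraction $\delta$ of the amplitudes, it gives randomized reconstruction with time and precision polynomial in $K$, $\log N$ and $\log(1/\delta)$. Corollary 1 treats real locations under a separation assumption.

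The algorithm inspects only $O(K^2)$ random zeros of $A$ in its decoding step, and it builds on several earlier ideas. The polynomial $W$ in (5) is an infinitesimal version of the auxiliary sequence of [1]. Combining factors by lattice reduction and logarithmic derivatives comes from [7, 8], and lattice reduction was used to find signs in Gaussian phase retrieval in [9]. Our use of monodromy follows Harris's uniform position argument [10]. The Wronskian plays the role of nondegeneracy in metric Diophantine approximation [11]. The main new step is Proposition 2, a separation bound whose exponent is polynomial in $\log N$.

## 2. ON THE UNICITY OF THE FACTORIZATION

### 2.1. Preliminaries

Sequences related by sign change, shift and reversal are called *equivalent*. We shift the support $S$ so that $\{0,N\}\subseteq S\subseteq\{0,\dots,N\}$, and put

$$D=\{s-s' : s,s'\in S,\ s\ge s'\},\qquad m=|D|,\qquad D'=D\setminus\{N\}.$$

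For almost all amplitudes, $D$ is the set of lags $d\ge0$ with $a_d\neq0$; this is Condition 1 of [1]. Both $S$ and $N-S$ lie in $D$, and $K\le m\le K(K-1)/2+1$.

Since $\gcd S=\gcd D$, an algorithm can divide all lags by this number and multiply back at the end. In the lemmas and proofs we therefore assume $\gcd S=1$. We also assume $K\ge3$.

Fix complex numbers $x_s$, $s\in S\setminus\{0\}$, algebraically independent over $\mathbb Q$. Regard $x_0=t$ as a variable, and let $F$ be the field generated over $\mathbb C(t)$ by the roots $u_1,\dots,u_N$ of $X$. Results like the following are known [12, 13]. We include a proof of the form we need.

**Lemma 1** *The Galois group of $F$ over $\mathbb C(t)$ is the full symmetric group on the roots. The $2N$ zeros $u_i^{\pm1}$ of $A$ are distinct.*

**Proof** Write $X=t+P(z)$ and let $r<N$ be the least positive element of $S$. The polynomial $P'(z)/z^{r-1}$ is $rx_r$ plus terms free of $x_r$. It is thus irreducible over $\mathbb Q(x_s:s>0)$ and has $N-r$ simple nonzero roots.

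Extend the derivations $\partial/\partial x_s$ to the algebraic closure of this field. At a critical point $\xi$ of $P$ we have $\partial P(\xi)/\partial x_s=\xi^s$. Hence two critical points with the same value satisfy $\xi^s=\xi'^s$ for all $s\in S\setminus\{0\}$, and they coincide because $\gcd S=1$.

The Galois group is the monodromy group of $P$. It is transitive and is generated by loops around the finite critical values, that is, by $N-r$ transpositions and one $r$-cycle. Write $i\sim j$ if $i=j$ or the group contains $(i\,j)$. This is an invariant equivalence relation. The transpositions preserve every class, and the $r$-cycle preserves the class of one of its fixed points. By transitivity this class contains all the roots, so the group is symmetric.

If $u_iu_j=1$, the irreducible polynomial $X$ is proportional to $z^NX(1/z)$. This gives $t^2=x_N^2$, which is false. ∎

We pass from $F$ to numerical signals by taking norms. For $k\le N$, let $\mathcal R_k=\mathbb Z[x,z_1^{\pm1},\dots,z_k^{\pm1}]$, where $x=(x_s)_{s\in S}$. A *tuple* $u$ is an ordered choice of $k$ roots of $X$ with distinct indices. There are $T=N!/(N-k)!$ tuples.

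For an integer $g\ge1$, we say that $\Phi\in\mathcal R_k$ has *size at most $g$* if:

- its degree in $x$ is at most $g$;
- the exponents of each $z_i$ lie in $[-gN,gN]$;
- the absolute values of its coefficients sum to at most $2^g$.

For such $\Phi$,

$$\mathcal N\Phi:=(x_0x_N)^{gkT}\prod_u\Phi(x,u)\in\mathbb Z[x],\qquad \deg\mathcal N\Phi\le G:=3gkT. \tag{2}$$

Indeed, each root occurs in $kT/N$ tuples. After multiplication by $(u_1\cdots u_N)^{gkT}$, the product is therefore a symmetric polynomial of degree at most $2gkT$ in each root. It is a polynomial of at most that total degree in the ratios $x_s/x_N$, with coefficients of degree at most $gT$ in $x$. Multiplying by $x_N^{2gkT}$ gives (2). The degree bound also holds if $\Phi$ has complex coefficients.

Call $\Phi$ *nonvanishing* if $\Phi(x,u)\neq0$ in $F$ for one tuple. By Lemma 1 this then holds for all tuples, so $\mathcal N\Phi\ne0$. Consequently, for almost all real $x$, no tuple is a zero of $\Phi$.

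**Proposition 1** *Suppose that $\gcd S=1$ and that $S$ is not an arithmetic progression. For almost all $x\in\mathbb R^S$, every finite real sequence with the same autocorrelation is either equivalent to $x$ or has $N+1$ nonzero entries.*

**Proof** For almost all $x$, the zeros of $A$ are distinct. Up to sign and shift, an inequivalent factor is then

$$Y_I=x_N\prod_{i\in I}(1-u_iz)\prod_{i\notin I}(z-u_i),\qquad 0<|I|<N.$$

It suffices to show that no coefficient of $Y_I$ is zero in $F$.

We claim that the $Y_I$ with $|I|=k$ span the hyperplane

$$\mathcal H=\{Y:\ \deg Y\le N,\ \ Y(1)/X(1)=(-1)^k\,Y(-1)/X(-1)\}.$$

They clearly lie in $\mathcal H$. We use induction on $N$, for any roots with the $u_i^{\pm1}$ distinct. For $k=1$, the $N$ functions $Y_I/X$ have distinct poles and are independent. The case $k=N-1$ follows by reversal. Otherwise, for $i,j\notin I$ and $|I|=k-1$,

$$Y_{I\cup\{i\}}-Y_{I\cup\{j\}}=(u_i-u_j)(1-z^2)\,Y_I^{ij},$$

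where the superscript means that $u_i,u_j$ are omitted. By induction the span contains $(1-z^2)\mathcal H^{ij}$. We have $\mathcal H^{12}\neq\mathcal H^{13}$ because $u\mapsto(1-u)/(1+u)$ is injective. So the span contains all multiples of $1-z^2$ of degree at most $N$. It also contains the $Y_I$, which are not such multiples, and the claim follows.

If one coefficient of one $Y_I$ were zero, Lemma 1 would make the same coefficient zero on all of $\mathcal H$. But the equation of $\mathcal H$ gives equal weights to all even powers and equal weights to all odd powers. As $N\ge3$, it does not define a coordinate hyperplane. ∎

### 2.2. A Sufficient Condition for Efficient Reconstruction

**Condition H** *The set $D$ is not an arithmetic progression.*

When $\gcd S=1$, this says that some lag in $\{0,\dots,N\}$ is missing, or equivalently that $m\le N$. It is then automatic if $N>K(K-1)/2$. It implies $K\ge3$ and $m\ge4$.

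**Remark 1** For $K\ge 2$, Condition 2 of [1] implies Condition H. To see this, suppose $D=\{0,q,\dots,Lq\}$ with $L\geq1$. The range of the frame matrix in [1] then consists of samples of $z^{-Lq}P(z^q)$ on the unit circle, where $P$ is any complex polynomial of degree at most $2L$. Reflecting one zero of a generic $P$ in the circle, with the appropriate scaling, preserves the magnitudes. The new vector is proportional neither to the old one nor to its conjugate, so Condition 2 fails.

**Example 1** For $K\ge4$, the support $\{0,1,2,4,\dots,2^{K-2}\}$ satisfies Condition H. It has collisions, and $N$ is exponential in $K$. The support $\{0,\dots,k\}\cup\{N-k,\dots,N\}$ with $N=3k+2$ and $k\geq1$ also satisfies it, although $K>2N/3$.

Probabilities of sets of signals refer to the uniform distribution on $[-1,1]^S$.

**Theorem 1** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $S$ satisfy Condition H, let $0<\delta<1/2$, and put*

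$$B=\big(K+\log_2N+\log_2(1/\delta)\big)^C.$$

*There is a set $E\subset[-1,1]^S$ of probability at most $\delta$ such that the following holds for all $x\in[-1,1]^S\setminus E$ and $0<\varepsilon<1$. The algorithm is given $\delta$, $\varepsilon$, the lags $D$, and arbitrary approximations with*

$$|\widehat a_d-a_d|\le\varepsilon\,2^{-B}\qquad(d\in D).$$

*With probability at least $4/5$, it returns a sequence that has the same support as one of $\pm(x_s)$, $\pm(x_{N-s})$ and differs from it by at most $\varepsilon$ in each entry. The number of bit operations is polynomial in $B+\log(1/\varepsilon)$.*

**Remark 2** For a distribution whose density is at most $\Lambda$ times the uniform one, replace $\delta$ by $\delta/\Lambda$. In particular, any prescribed amplitudes may be perturbed within the cube by independent uniform noise of width $2^{-b}$, at a cost polynomial in $b$.

The proof occupies the rest of this section and Section 3. From now on Condition H holds, so tuples of $m$ roots exist. Write $\dot A(z)=zA'(z)$ and $\dot X(z)=zX'(z)$. Define in $\mathcal R_m$

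$$\lambda_i=(-1)^i\,\dot A(z_i)\,\det\big(z_j^d+z_j^{-d}\big)_{j\ne i,\ d\in D'},\qquad 1\le i\le m, \tag{3}$$

$$V=\det\big(z_j^d\big)_{j<m,\ d\in D'}\cdot\det\big(z_j^{-d}\big)_{j<m,\ d\in D'}.$$

The $\lambda_i$ depend on $x$ only through $a$. Since $\dot A(1/z)=-\dot A(z)$, any signs $\sigma_j\in\{\pm1\}$ satisfy

$$\lambda_i(x,z_1^{\sigma_1},\dots,z_m^{\sigma_m})=\sigma_i\,\lambda_i(x,z_1,\dots,z_m). \tag{4}$$

Thus the choice between $u_i$ and $1/u_i$ affects only the sign of one computable number. The next lemma determines these signs, up to a common one.

**Lemma 2** *Every tuple of roots of $X$ satisfies $\sum_i\lambda_i=0$. The polynomials $\dot A(z_1)$ and $V$ are nonvanishing. In $F$, a relation $\sum_ic_i\lambda_i=0$ with $c\in\mathbb C^m$ forces $c_1=\dots=c_m$.*

**Proof** Consider

$$W(z)=\sum_{s,s'\in S}(s+s'-N)\,x_sx_{s'}\,z^{s-s'}=\dot X(z)X(1/z)+X(z)\dot X(1/z)-NA(z). \tag{5}$$

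It is symmetric under $z\mapsto1/z$ and has no term $z^{\pm N}$. Hence it is a combination of the $z^d+z^{-d}$ with $d\in D'$. At a root $u$ of $X$ we have $W(u)=\dot X(u)X(1/u)=\dot A(u)$. The $m\times m$ matrix with rows

$$\big(\dot A(u_i),\ (u_i^d+u_i^{-d})_{d\in D'}\big)$$

is therefore singular. Expansion along its first column gives $\sum_i\lambda_i=0$.

Now work in $F$. By Lemma 1, $\dot A(u_i)\ne0$, and the $N$ elements $u_j+1/u_j$ are distinct. Each $z^d+z^{-d}$ is a polynomial of exact degree $d<N$ in $z+1/z$. So the matrix $(u_j^d+u_j^{-d})_{j\le N,\,d\in D'}$ has full column rank. One maximal minor is nonzero, and by Lemma 1 all are. Hence $\lambda_i\neq0$. The same argument applied to $(u_j^{d})$ and $(u_j^{-d})$ gives $V\neq0$.

An automorphism inducing a permutation $\pi$ of $u_1,\dots,u_m$ sends $\lambda_i$ to $\operatorname{sgn}(\pi)\lambda_{\pi(i)}$. The space of relations is thus invariant under permutations. If it contained a nonconstant vector, it would contain all differences $e_i-e_j$ of unit vectors. Together with $(1,\dots,1)$ these span $\mathbb C^m$, contradicting $\lambda_1\neq0$. ∎

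### 2.3. Quantitative Unicity

We now show that wrong integer relations fail by a margin visible at polynomial precision. Put

$$p=m+\lceil\log_2N\rceil+\lceil\log_2(1/\delta)\rceil.$$

Below, $\operatorname{poly}(p)$ denotes a positive quantity bounded by a fixed polynomial in $p$, independent of $S$ and $x$. Logarithms without a subscript are natural, and $\log^\pm y=\max(0,\pm\log y)$.

Outside a set of probability $K2^{-2p}\le\delta/8$, we have

$$2^{-2p}\le|x_s|\le1\qquad(s\in S). \tag{6}$$

Let $\ell(u)=N\,\big|\log|u|\big|$. By Jensen's formula,

$$|x_N|\prod_j\max(1,|u_j|)=|x_0|\prod_j\max(1,|u_j|^{-1})\le K.$$

Under (6) this gives

$$\frac1N\sum_j\ell(u_j)\le\log\frac{K^2}{|x_0x_N|}\le6p. \tag{7}$$

For $\Phi$ of size at most $g$ we also have the direct bound

$$\log^+|\Phi(x,u)|\le g+g\sum_i\ell(u_i). \tag{8}$$

**Lemma 3** *Let $k\le m$, and let $\Phi\in\mathcal R_k$ be nonvanishing, of size at most $g=\operatorname{poly}(p)$. Outside a set of probability $\delta/8$, every $x$ satisfying (6) has*

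$$\frac1T\sum_u\log^-|\Phi(x,u)|\le\operatorname{poly}(p).$$

**Proof** Let $0<\eta<1$. A univariate polynomial of degree at most $G$ has modulus at least $\eta^G$ times that of its leading coefficient, except within distance $\eta$ of a root. The excepted points of $[-1,1]$ have probability at most $G\eta$.

Apply this to one variable after another, ending with a nonzero integer. We obtain $|\mathcal N\Phi(x)|\ge\eta^{KG}$ outside a set of probability $KG\eta$. Take $\eta=\delta/(8KG)$. Since $|x_0x_N|\le1$ and $T\le N^m$, (2) gives

$$\frac1T\sum_u\log|\Phi(x,u)|\ge-3gkK\log\frac{8KG}{\delta}\ge-\operatorname{poly}(p).$$

By (7) and (8), the average of $\log^+|\Phi|$ is at most $g(1+6kp)$. Subtracting proves the lemma. ∎

Lemma 3 controls polynomially many functions at once, but there are exponentially many wrong relations. We reduce them all to a single Wronskian. Define $J=\prod_{i\le m}\dot X(z_i)$ and the derivation

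$$\mathcal D=J\,\frac{\partial}{\partial x_0}-\sum_{i=1}^m\frac{J}{\dot X(z_i)}\,z_i\frac{\partial}{\partial z_i}$$

of $\mathcal R_m$. A simple root moves with $x_0=t$ according to $du/dt=-u/\dot X(u)$. Hence

$$(\mathcal D\Phi)(x,u)=J(x,u)\,\frac{d}{dt}\Phi(x,u). \tag{9}$$

**Lemma 4** *Let $\Phi\in\mathcal R_m$ have size at most $g$, let $G=3gmT$, and let $r>0$. Outside a set of probability $(G+N)r$, all tuples satisfy*

$$|\mathcal D\Phi(x,u)|\le\frac{72\pi G}{r}\,|J(x,u)|\,|\Phi(x,u)|.$$

**Proof** Fix algebraically independent real values of the $x_s$ with $s>0$; almost all values qualify. Mark the following points of the $t$-plane: zero, the at most $N-1$ points where $X$ has a multiple root, and, if $\Phi\neq0$ in $F$, the at most $G$ zeros of $\mathcal N\Phi$. Discard all $x_0$ within distance $r$ of a marked point. They have probability at most $(G+N)r$.

For any other $x_0$, the roots are analytic near the closed disc $|t-x_0|\le r$ and generate a copy of $F$. Fix a tuple and let $\varphi(t)=\Phi(x,u(t))$. If $\varphi$ is constant, (9) gives the assertion. Otherwise $\varphi$ has no zero in the disc. Moreover, for each $y\in\mathbb C$, Lemma 1 shows that $\mathcal N(\Phi-y)$ is a nonzero polynomial in $t$. So $\varphi$ takes each value at most $G$ times.

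Bloch's theorem [14, Ch. XII] states that if $\psi$ is analytic near a closed disc of centre $x_0$ and radius $r$, then the image of that disc contains a disc of radius $r|\psi'(x_0)|/72$. Take $\psi=\log\varphi$. A disc of radius greater than $\pi G$ contains $G+1$ points congruent modulo $2\pi\mathrm i$, which would make $\varphi$ take one value $G+1$ times. Therefore $|\varphi'(x_0)/\varphi(x_0)|\le72\pi G/r$, and (9) completes the proof. ∎

Set $\kappa=1/(100m^2)$ and $H=4^m$.

**Proposition 2** *There are positive integers $R$ and $h$, given by fixed polynomials in $p$, and a set $E$ of probability at most $\delta$, such that every $x\in[-1,1]^S\setminus E$ has the following properties.*

*(a) The bounds (6) hold, and $A$ has $2N$ distinct zeros.*

*(b) All but a fraction $\kappa$ of the zeros $v$ of $A$ are **regular**: $\ell(v)\le R$ and $|\dot A(v)|\ge N2^{-R}$.*

*(c) At least $19/20$ of the $m$-tuples $u$ are **good**: their entries are regular, $|V(u)|\ge2^{-h}$, and*

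$$\Big|\sum_ic_i\lambda_i(x,u)\Big|\ge2^{-h}\quad\text{for all nonconstant }c\in\mathbb Z^m\text{ with }\|c\|_\infty\le H. \tag{10}$$

**Proof** Let

$$\Omega=\det\big(\mathcal D^k\lambda_i\big)_{0\le k\le m-2,\ 1\le i\le m-1}.$$

By Lemma 2, $\lambda_1,\dots,\lambda_{m-1}$ are linearly independent over $\mathbb C$ in $F$. The derivation $J\,d/dt$ of $F$ has field of constants $\mathbb C$. The Wronskian criterion therefore shows that $\Omega$ is nonvanishing.

Each $\lambda_i$, and each $f_c=\sum_ic_i\lambda_i$ with $\|c\|_\infty\le H$, has size $O(p^2)$. Applying $\mathcal D$ to a polynomial of size $g$ adds at most $m$ to its degree in $x$ and at most $N$ to the bound on its exponents. It multiplies the sum of the absolute coefficients by at most $(KN)^mg(1+mN)$. So for $k\le m$ the polynomials $\mathcal D^k\lambda_i$ and $\mathcal D^kf_c$ have size $O(p^3)$, and $\Omega$ has size $O(p^4)$.

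Let $E$ be the union of the following sets.

- The signals that fail (a). They have probability at most $\delta/8$.
- The exceptional sets of Lemma 3 for $\dot A(z_1)$, $V$ and $\Omega$. They have total probability at most $3\delta/8$.
- The exceptional sets of Lemma 4 for all $\mathcal D^kf_c$ with $0\le k<m$ and $\|c\|_\infty\le H$. We use a common size bound and $r=\delta/\big(2m(2H+1)^m(G+N)\big)$. The total probability is at most $\delta/2$, and $G/r\le2^{\operatorname{poly}(p)}$.

Let $x\notin E$. Apply Markov's inequality to (7) and to Lemma 3 for $\dot A(z_1)$. This gives (b) with $R=\operatorname{poly}(p)$, since regularity is invariant under $v\mapsto1/v$.

A fraction at most $m\kappa$ of the tuples has an irregular entry. By Markov's inequality again, each of $|V|$ and $|\Omega|$ is at least $2^{-\operatorname{poly}(p)}$ on all but $1/100$ of the tuples. Thus at least $19/20$ of the tuples have regular entries and satisfy both bounds. Fix such a tuple. By (8), $|J|$ and all entries of the matrix defining $\Omega$ are at most $2^{\operatorname{poly}(p)}$ in modulus.

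Differentiating $\sum_i\lambda_i=0$ gives

$$\mathcal D^kf_c=\sum_{i<m}(c_i-c_m)\,\mathcal D^k\lambda_i,\qquad 0\le k\le m-2.$$

If $c$ is nonconstant, some $|c_i-c_m|$ is at least $1$. Cramer's rule then gives $|\mathcal D^kf_c|\ge2^{-\operatorname{poly}(p)}$ for some $k\le m-2$. On the other hand, $k$ applications of Lemma 4 give

$$|\mathcal D^kf_c|\le\big(72\pi G|J|/r\big)^k\,|f_c|\le2^{\operatorname{poly}(p)}|f_c|.$$

Together these prove (10) with $h=\operatorname{poly}(p)$. ∎

## 3. RECONSTRUCTION ALGORITHM

We use two classical procedures that run in polynomial bit time. The LLL algorithm [15] finds a nonzero vector in an integer lattice of rank $m$ whose length is at most $2^{(m-1)/2}$ times the minimum. All roots of a polynomial with Gaussian rational coefficients can be approximated within $\eta$ in time polynomial in its degree, its bit size and $\log(1/\eta)$ [16].

Put $\Gamma=4(m+1)H2^h$.

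---

**Algorithm 1** Factorization from $m$ Random Zeros

**Input:** The lags $D$, the approximations $\widehat a_d$, and $\delta,\varepsilon$.
**Output:** The signal, up to sign and reversal.

1. Draw zeros $v_1,\dots,v_m$ of $A$ from distinct reciprocal pairs (Algorithm 2).
2. Approximate $\mu_i=\lambda_i(x,v)$ from (3) and the data. Find integers $\alpha_i,\beta_i$ within $1$ of $\Gamma\operatorname{Re}\mu_i$ and $\Gamma\operatorname{Im}\mu_i$.
3. Run LLL on the vectors $(e_i,\alpha_i,\beta_i)\in\mathbb Z^{m+2}$. Let $c$ consist of the first $m$ coordinates of the result. Replace $v_i$ by $1/v_i$ whenever $c_i<0$.
4. Solve $\sum_{d\in D}y_dv_i^d=0$ for $1\le i<m$, with $y_N=1$.
5. Return the real part of $\sqrt{\widehat a_0}\,y/\|y\|_2$, with entries of modulus below $2^{-2p-1}$ set to zero.

---

Step 1 must sample zeros almost uniformly without listing them all. We do this by local polynomial approximation, a familiar device in root finding [17]. Let

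$$\gamma=2^{-R},\qquad M=2m^2\,3^{R+7},\qquad\rho=\frac{\gamma}{4M},\qquad 0<\eta\le\frac{\gamma^2}{2^{10}M^2}.$$

For $0\le j<N$, define

$$A_j(w)=A\big(e^{(2\pi\mathrm ij+w)/N}\big)=\sum_{d\in D\cup(-D)}a_d\,e^{2\pi\mathrm ijd/N}\,e^{wd/N}.$$

On the disc $|w|\le R+7$, this function and its first two derivatives are bounded by $M/2$. Suppose the data are accurate to $\eta/(2M)$. Truncating the exponential series and rounding gives a polynomial $\widehat A_j$ with Gaussian rational coefficients that agrees with $A_j$ to within $\eta$ on this disc, together with two derivatives. Its degree is at most a power of two $Q=O(R+\log(1/\eta))$.

---

**Algorithm 2** Sampling Zeros

**Input:** The lags, the data, and the accuracy $\eta$.
**Output:** $m$ zeros of $A$, each represented by a pair $(j,\widetilde w)$.

The *list* of an index $j$ is computed only when needed, as follows.

1. Approximate the roots of $\widehat A_j$ within $\eta$. Keep the approximations $\widetilde w$ with $|\operatorname{Re}\widetilde w|\le R+1$, $|\operatorname{Im}\widetilde w|\le4$ and $|\widehat A_j'(\widetilde w)|\ge\gamma/2$.
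2. Do the same for $j\pm1$ modulo $N$. List once each zero of $A$ that is kept for $j$ and for no smaller index among these three.

Let $N'$ be the power of two in $[N,2N)$. Repeat the following until $m$ zeros are accepted, giving up after $20m^2Q$ trials.

3. Draw $(j,k)$ uniformly from $\{0,\dots,N'-1\}\times\{1,\dots,Q\}$. If $j<N$ and its list has a $k$th entry, accept that entry unless it is equal or reciprocal to a zero already accepted.

---

**Lemma 5** *Let $x\in[-1,1]^S\setminus E$, and let the data be accurate to $\eta/(2M)$. Algorithm 2 runs in time polynomial in $p+\log(1/\eta)$. With probability at least $4/5$ it returns zeros $v_i=u_i^{\sigma_i}$, where $u$ is a good tuple and $\sigma_i=\pm1$. The error in each coordinate $\widetilde w$ is at most $16M\eta/\gamma$.*

**Proof** Suppose $\varphi$ is analytic with $|\varphi''|\le M$ on the unit disc about $w_0$. Suppose also that $|\varphi'(w_0)|\ge\gamma/4$ and $|\varphi(w_0)|\le\tau<\gamma^2/(32M)$. On a circle $|w-w_0|=s$ with $8\tau/\gamma<s\le\rho$,

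$$|\varphi(w)-\varphi'(w_0)(w-w_0)|\le\tau+Ms^2/2<\gamma s/4.$$

By Rouché's theorem, $\varphi$ has exactly one zero within $\rho$ of $w_0$, and this zero is within $8\tau/\gamma$. We use this fact twice.

First, a kept point has $|A_j(\widetilde w)|\le2M\eta$ and $|A_j'(\widetilde w)|\ge\gamma/4$. It is thus within $16M\eta/\gamma\le\rho/16$ of one zero of $A_j$, and at least $\rho$ from all others. Equality of the represented zeros can be decided by comparing the numbers $2\pi\mathrm ij+\widetilde w$ modulo $2\pi\mathrm iN$, with tolerance $\rho/2$. Reciprocity is decided in the same way after a change of sign. The bound on $\operatorname{Im}\widetilde w$ shows that only neighbouring indices can keep the same zero. Hence the lists are disjoint.

Second, a regular zero corresponds, for some $j$, to a zero $w$ of $A_j$ with $|\operatorname{Re}w|\le R$, $|\operatorname{Im}w|\le\pi$ and $|A_j'(w)|\ge\gamma$. Then $\widehat A_j$ has a root within $8\eta/\gamma$ of $w$. Its approximation lies in the prescribed rectangle and has $|\widehat A_j'(\widetilde w)|\ge\gamma-\eta-9M\eta/\gamma\ge\gamma/2$. So every regular zero is listed.

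After $i<m$ acceptances, all acceptable listed zeros are equally likely to be accepted next. Since $N\ge m$, we have $N\le m(N-i)$. The number of acceptable zeros is therefore at least

$$2N(1-\kappa)-2i\ge2(N-i)(1-\kappa m).$$

Each trial succeeds with probability at least $1/(2mQ)$. By Markov's inequality, the limit on trials is exceeded with probability at most $1/10$.

Any given output sequence has probability at most

$$\prod_{i=0}^{m-1}\frac1{2(N-i)(1-\kappa m)}\le\frac{2}{2^mT}.$$

Summing over signs, each tuple $u$ has probability at most $2/T$. By Proposition 2(c), the probability of returning a tuple that is not good is at most $1/10$. The time bound follows from the limit on trials and the cost of root finding. ∎

**Proof of Theorem 1** Take $E$ from Proposition 2, and assume that the event of Lemma 5 occurs.

*Signs.* By (4), $\mu_i=\sigma_i\lambda_i(x,u)$, so $\sum_i\sigma_i\mu_i=0$. The lattice vector with coefficients $\sigma$ has length at most $\sqrt{m+2m^2}\le2m$. LLL therefore returns a nonzero vector of length at most $2^{(m-1)/2}\cdot2m\le H$. Its coefficient vector $c$ is nonzero, has $\|c\|_\infty\le H$, and satisfies

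$$\Big|\sum_ic_i\sigma_i\lambda_i(x,u)\Big|\le\frac{2(H+mH)}{\Gamma}<2^{-h}.$$

By (10), the numbers $c_i\sigma_i$ all equal the same nonzero integer. After step 3 we thus have either $v_i=u_i$ for all $i$, or $v_i=1/u_i$ for all $i$.

*Amplitudes.* The $v_i$ are now roots of $X(z)$ or of $z^NX(1/z)$, respectively. Both polynomials are supported in $D$. The determinant of the system in step 4 is one of the two factors of $V(u)$. Their product has modulus at least $2^{-h}$ and each has modulus at most $2^{\operatorname{poly}(p)}$. So each has modulus at least $2^{-\operatorname{poly}(p)}$. The exact solution $y$ is therefore proportional to $x$ or to its reversal, and $a_0=\|x\|_2^2$ fixes the scale up to sign.

*Precision and time.* For $|d|\le N$, the power $v^d=e^{d(2\pi\mathrm ij+w)/N}$ and its derivative in $w$ are at most $e^{R+2}$ in modulus in the region used. These powers can be evaluated from $(j,\widetilde w)$ in polynomial time. Steps 2 and 4 evaluate determinants of order less than $m$ with entries at most $2^{\operatorname{poly}(p)}$, and divide only by a determinant of modulus at least $2^{-\operatorname{poly}(p)}$. In step 5 we have $a_0\ge2^{-4p}$ and $\|y\|_2\ge1$. All numerical errors are thus at most $2^{\operatorname{poly}(p)}\eta$.

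Choose $\eta=\varepsilon2^{-\operatorname{poly}(p)}$ small enough that Lemma 5 applies, each $\Gamma\mu_i$ is known within $1/2$, and the error before thresholding is at most $\varepsilon2^{-2p-2}$. By (6), thresholding then gives the exact support. The required data accuracy is $\eta/(2M)=\varepsilon2^{-\operatorname{poly}(p)}$. Every step takes time polynomial in $p+\log(1/\varepsilon)$, and a run that exceeds this bound is stopped. Since $m\le K^2$, the theorem follows for a sufficiently large $C$. ∎

Because the cost depends only on $\log N$, exponentially fine grids are affordable. This allows us to remove the grid.

**Corollary 1** *Let $S\subset[0,1]$ have $K$ points, with $0\in S$ and distinct nonnegative differences $0=d_0<\dots<d_{m-1}$. Suppose that, for a known $0<\theta<1$, all gaps $d_k-d_{k-1}$ are at least $\theta$ and some two gaps differ by at least $\theta$. Then Theorem 1 holds for the spike train with locations $S$ and amplitudes $x$, with $1/\theta$ in place of $N$ and a larger absolute constant $C$. The lags need only be given within $\varepsilon2^{-B}$, and the locations are returned within $\varepsilon$.*

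**Proof** Given $n$ rationals, [15, Prop. 1.39] finds in polynomial time a positive integer, at most $2^{n(n+1)/4}8^n$, whose products with them are all within $1/8$ of integers. Apply this to the approximate lags multiplied by $b=\lceil2/\theta\rceil$, and let $Q_0=b\,2^{m^2+3m}$. If the lags are accurate to $1/(8Q_0)$, we obtain integers $q$ and $n_k$ with

$$2/\theta\le q\le Q_0,\qquad|qd_k-n_k|\le1/4.$$

Each integer gap $n_k-n_{k-1}$ is within $1/2$ of $q(d_k-d_{k-1})$. These gaps are therefore positive and not all equal. Moreover, $d_i-d_j=d_k$ implies $|n_i-n_j-n_k|\le3/4$, and hence $n_i-n_j=n_k$.

Every point of $S$ is some $d_k$. Moving its spike to $n_k$ gives a signal on the integers that satisfies Condition H and has autocorrelation $a_{d_k}$ at lag $n_k$. This correspondence commutes with reversal. Apply Theorem 1 with $\delta/Q_0$ in place of $\delta$, and map the recovered indices back to the approximate lags.

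The integer support is determined by $S$ and $q$. The union of the exceptional sets over all admissible $q\le Q_0$ therefore has probability at most $\delta$, and it does not depend on the errors in the data. ∎

## 4. CONCLUSION

One missing lag, after division by the common divisor, suffices to reconstruct all but a fraction $\delta$ of the real signals on a support with time and precision polynomial in $K$, $\log N$ and $\log(1/\delta)$. This weakens the hypothesis of the theorem of Lu and Vetterli and adds a proved complexity bound to its conclusion.

The tolerated noise is exponentially small in these parameters, and we have neither optimized the exponents nor tested the algorithm numerically. The algorithm also does not cover supports whose differences fill a progression, which can happen only when $N/\gcd S\le K(K-1)/2$. For such supports with $\gcd S=1$, other than progressions themselves, Proposition 1 still gives generic unicity.

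## 5. REFERENCES

[1] Y. M. Lu and M. Vetterli, "Sparse spectral factorization: Unicity and reconstruction algorithms," in *Proc. IEEE ICASSP*, 2011.

[2] K. Jaganathan, S. Oymak, and B. Hassibi, "Sparse phase retrieval: Uniqueness guarantees and recovery algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017; arXiv:1311.2745. For real signals, see also arXiv:1206.1405.

[3] J. Ranieri, A. Chebira, Y. M. Lu, and M. Vetterli, "Phase retrieval for sparse signals: Uniqueness conditions," arXiv:1308.3058, 2013.

[4] R. Beinert and G. Plonka, "Sparse phase retrieval of one-dimensional signals by Prony's method," arXiv:1701.08947, 2017.

[5] G. Baechler, M. Kreković, J. Ranieri, A. Chebira, Y. M. Lu, and M. Vetterli, "Super resolution phase retrieval for sparse signals," arXiv:1808.01961, 2018.

[6] P. Lemke and M. Werman, "On the complexity of inverting the autocorrelation function of a finite integer sequence, and the problem of locating $n$ points on a line, given the $\binom n2$ unlabelled distances between them," IMA Preprint 453, 1988.

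[7] M. van Hoeij, "Factoring polynomials and the knapsack problem," *J. Number Theory*, vol. 95, pp. 167–189, 2002.

[8] K. Belabas, M. van Hoeij, J. Klüners, and A. Steel, "Factoring polynomials over global fields," *J. Théor. Nombres Bordeaux*, vol. 21, pp. 15–39, 2009.

[9] A. Andoni, D. Hsu, K. Shi, and X. Sun, "Correspondence retrieval," in *Proc. COLT*, 2017.

[10] J. Harris, "The genus of space curves," *Math. Ann.*, vol. 249, pp. 191–204, 1980.

[11] D. Y. Kleinbock and G. A. Margulis, "Flows on homogeneous spaces and Diophantine approximation on manifolds," *Ann. of Math.*, vol. 148, pp. 339–360, 1998.

[12] A. Esterov and L. Lang, "Sparse polynomial equations and other enumerative problems whose Galois groups are wreath products," arXiv:1812.07912, 2018.

[13] J. Barnhart, T. Brysiewicz, M. Burr, and T. Yahl, "Restricted monodromy containing transpositions," arXiv:2609.23238, 2026.

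[14] J. B. Conway, *Functions of One Complex Variable I*, 2nd ed., Springer, 1978.

[15] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, pp. 515–534, 1982.

[16] V. Y. Pan, "Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding," *J. Symbolic Comput.*, vol. 33, pp. 701–733, 2002.

[17] G. Moroz, "New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems," in *Proc. IEEE FOCS*, 2021.
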